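# A relaxed Newton method for polynomial systems: trajectories of polynomial length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed Newton iteration

$$0=f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k),$$

in its projective form, for $m\le n$ complex homogeneous polynomials of a common degree $d$ in $n+1$ variables. As $h\to\infty$, the iterates follow the Newton flow. For every such system, whatever the multiplicity or the dimension of its zeros, this flow converges to a zero from almost every point. We prove that, from a uniformly random point and with probability at least $1-\delta$, it reduces the residual by a factor $\varepsilon$ along an arc of length at most

$$\sqrt{\frac{m}{n+1-m}}\ \log\frac{Cmd}{\delta\varepsilon},$$

where $C$ is an absolute constant. For Gaussian systems, we prove that the iteration itself converges linearly from any prescribed point, with probability at least $1-\delta$, when $h\ge (2^{n/(n+1-m)}nd/\delta)^C$. This threshold is polynomial if $m\le n-n/\log n$. For square systems it is still exponential in $n$.

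*Keywords and phrases.* Relaxed Newton method, Newton flow, polynomial system, multiple zero, global convergence, complexity.

*2020 Mathematics Subject Classification.* Primary: 65H10, 65H20. Secondary: 65Y20, 49M15.

**Resumen.** Estudiamos el método de Newton proyectivo relajado para $m\le n$ polinomios homogéneos complejos del mismo grado en $n+1$ variables. Para todo sistema de este tipo, y con alta probabilidad respecto del punto inicial, el flujo límite reduce el residuo en un factor $\varepsilon$ a lo largo de un arco de longitud polinomial en $n$, en el logaritmo del grado y en $\log(1/\varepsilon)$. Para sistemas gaussianos acotamos también el número de iteraciones. Esta cota es polinomial si $m\le n-n/\log n$.

## 1. Introduction

In all that follows, $f=(f_1,\dots,f_m)$ is a system of $m\le n$ homogeneous polynomials of degree $d$ on $\mathbb C^{n+1}$, and $\mathbb S$ is the unit sphere of that space. We want to solve

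$$f(x)=0,\qquad x\in\mathbb S. \tag{1}$$

Solutions always exist, but they may be multiple or non-isolated. Three cases are classical.

- When $m=n=1$, (1) asks for a root of a polynomial in one variable.
- When $m=n$, (1) is the setting of Smale's 17th problem.
- When $m<n$, (1) asks for a point on a projective variety of positive dimension.

For a generalized equation $0\in f(x)+F(x)$ in Banach spaces, C. Jean-Alexis and A. Pietrus [9] considered the iteration

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}), \tag{2}$$

with a constant $h$. They were motivated by the poor behavior of Newton's method at multiple roots. Their theorems are local, however, and for $F=\{0\}$ their assumption of Aubin continuity means that $\nabla f$ is onto at the solution. This excludes multiple roots.

Moreover, (2) divides the Newton step by $h$, whereas the classical correction for multiplicity multiplies it. What one can hope to gain from a large $h$ is therefore global convergence, regardless of the nature of the zeros. We ask what this costs in high dimension, for $F=\{0\}$ and the problem (1).

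Let $v(x)$ be the solution of least norm of $\nabla f(x)v=f(x)$, $\langle v,x\rangle=0$. We use the projective form of (2),

$$x_{k+1}=\frac{x_k-h^{-1}v(x_k)}{\|x_k-h^{-1}v(x_k)\|},\qquad k=0,1,\dots \tag{3}$$

For $h=1$ and $m=n$, this is the projective Newton method of M. Shub [15]. As $h\to\infty$, the iterates follow the Newton flow

$$\dot x=-v(x),\qquad\text{along which}\qquad f(x(t))=e^{-t}f(x(0)). \tag{4}$$

The residual thus decays at a fixed rate. The difficulty is that the speed $\|v\|$ can be unbounded near the points where the Jacobian loses rank, so that a trajectory may be extremely long.

Newton flows were used as global solvers by S. Smale [16] and by M. Hirsch and S. Smale [7]. In [17], Smale proved that in one variable a constant relaxation finds a root of a random polynomial in polynomially many steps, with high probability. For recent work on the dynamics in one variable, see [13]. D. Armentano and M. Shub [1] studied Smale's algorithm in $n$ variables, in a fixed affine chart and with adaptive steps. They bounded its average cost by a polynomial in the input size and the Bézout number $d^n$, and they raised the possibility that it is polynomial in all dimensions.

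Smale's 17th problem has been solved by other algorithms [2, 4, 10, 11]; see [5] for a comparison of them. They deform the system, and their polynomial bounds use the fact that the tracked zero is uniformly distributed among the $d^n$ zeros. The Newton trajectory issued from a given point is not known to be typical in this sense. Bounding it by a sum over all the paths loses an exponential factor. We know of no earlier bound polynomial in $n$ for its length, even on average.

Our main result, Theorem 3.1, gives such a bound for every system. In the square case, the trajectory of (4) from a random point reduces the residual by a factor $\varepsilon$ within length

$$\sqrt n\,\log\frac{Cnd}{\delta\varepsilon},$$

with probability at least $1-\delta$. No coefficient, condition number or multiplicity appears. The random starting point is necessary, since some trajectories have length exponential in $n$.

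The proof rests on one observation: the flow expands a certain weighted volume by the exponential of its energy $\int\|\dot x\|^2dt$, up to an explicit factor. Exponential losses in volume therefore cost only polynomial amounts of energy. For $m=n=1$, this is the volume argument of gravitational allocation, due to F. Nazarov, M. Sodin and A. Volberg [12] and used on the sphere by N. Holden, Y. Peres and A. Zhai [8].

Theorem 4.1 carries the volume estimate over to the iteration (3), for Gaussian systems and Gaussian perturbations of arbitrary systems. For Gaussian systems, the number of steps is polynomial in $n$ and $d$ when $m\le n-n/\log n$. It is $2^{O(n)}d^{O(1)}$ when $m=n$.

We do not prove a polynomial number of steps for square systems of small degree. A short trajectory may pass very close to singular points and require small steps. Our flow also differs from that of [1], because the chart moves with the point, so the question raised there is not settled here.

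Section 2 contains the tools we need. Section 3 treats the flow, and Section 4 the iteration with constant $h$ under perturbation of the system. We denote by $\sigma$ the uniform probability on $\mathbb S$, and we put

$$q=n+1-m,\qquad \|f\|_\infty=\max_{x\in\mathbb S}\|f(x)\|.$$

The letters $C,C_0,C_1,\dots$ stand for absolute constants, and logarithms are natural.

## 2. Preliminaries

**Definition 2.1.** For $x\in\mathbb S$, let $J(x)=\nabla f(x)(I-xx^*)$, and let $s(x)$ be the $m$-th singular value of $J(x)$.

When $s(x)>0$, we have

$$v=J^*(JJ^*)^{-1}f,\qquad \|v(x)\|\le \|f(x)\|/s(x). \tag{5}$$

At a zero $x^*$, the condition $s(x^*)>0$ says that $\nabla f(x^*)$ is onto. It is the Aubin continuity assumed in [9].

We shall use Liouville's formula. If $\varphi_t$ is the flow of a smooth vector field $X$ and $\rho$ is a smooth positive function, then

$$\rho(\varphi_t x)\operatorname{Jac}\varphi_t(x)=\rho(x)\exp\int_0^t\frac{\operatorname{div}(\rho X)}{\rho}(\varphi_\tau x)\,d\tau. \tag{6}$$

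**Lemma 2.1.** *There is $C_0\ge1$ with the following property. Let $P$ be a nonzero, nonnegative, real homogeneous polynomial of degree $k\ge1$ on $\mathbb R^{2n+2}$, and let $\bar P=\int P\,d\sigma$. Then*

$$\sigma\{P\le\eta^k\bar P\}\le C_0k\eta\qquad(\eta>0).$$

*Proof.* A. Carbery and J. Wright [6, Theorem 8] proved that

$$\mu\{|P|\le\alpha\}\le Ck\Big(\alpha\Big/\int|P|\,d\mu\Big)^{1/k}$$

for every log-concave probability $\mu$ and every nonzero polynomial of degree at most $k$. Take $\mu$ uniform on the unit ball. By homogeneity, $\sigma\{P\le\alpha\}\le\mu\{P\le\alpha\}$ and $\int P\,d\mu=\bar P/(1+\frac{k}{2n+2})\ge2^{-k}\bar P$. ∎

**Lemma 2.2.** *For $\|z\|\le1+1/d$, $j\ge0$ and $x\in\mathbb S$,*

$$\|\nabla^jf(z)\|\le e(ed)^j\|f\|_\infty,\qquad \|J(x)\|\le\sqrt{ed}\,\|f\|_\infty.$$

*Proof.* For a unit vector $\xi$, apply Cauchy's inequality to $\zeta\mapsto f(x+\zeta\xi)$ on $|\zeta|=1/d$. It gives $\|\nabla f(x)\xi\|\le ed\|f\|_\infty$. Iteration and homogeneity yield the first bound. If $\xi\perp x$, then $\|x+\zeta\xi\|^2=1+|\zeta|^2$, and the circle $|\zeta|=d^{-1/2}$ gives the second. ∎

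**Definition 2.2.** A *Gaussian system* $g=(g_1,\dots,g_m)$ of degree $d$ has independent centered complex Gaussian coefficients, that of $z^\alpha$ having variance $d!/\alpha!$.

This is the usual Kostlan distribution. It is invariant under unitary changes of variables. Taking $x=(1,0,\dots,0)$, one sees that for every fixed $x\in\mathbb S$, the entries of $g(x)$ and of $d^{-1/2}\nabla g(x)|_{x^\perp}$ are independent standard complex Gaussians.

## 3. Convergence analysis

We make only one assumption in this section.

**(H1)** We have $1\le m\le n$, and $f_1,\dots,f_m$ are homogeneous of degree $d\ge1$ and not all zero.

Let $r\le m$ be the largest rank of $\nabla f$. After renumbering, the Jacobian $A(z)$ of $\hat f=(f_1,\dots,f_r)$ has rank $r$ at some point. We put

$$\rho(x)=\det\big(A(x)(I-xx^*)A(x)^*\big),\qquad \Omega=\{x\in\mathbb S:\rho(x)>0\}.$$

We shall see that $\Omega$ has full measure and that $v$ is smooth on it. The flow (4) is understood on $\Omega$.

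**Theorem 3.1.** *Assume (H1).*

*(i) For almost every $x_0\in\mathbb S$, the solution of (4) issued from $x_0$ exists for all $t\ge0$, has finite length, and converges to a solution of (1).*

*(ii) Let $t>0$ and $0<\delta<1$. Outside a set of starting points of measure at most $\delta$,*

$$\int_0^t\|\dot x(\tau)\|^2d\tau\le\frac mq\Big(\frac td+2\log\frac{Cmd}{\delta}\Big). \tag{7}$$

*(iii) Let $0<\varepsilon,\delta<1$. Outside a set of starting points of measure at most $\delta$, the trajectory reaches a point where $f(x)=\varepsilon f(x_0)$ along an arc of length at most*

$$\sqrt{\frac mq}\ \log\frac{Cmd}{\delta\varepsilon}. \tag{8}$$

The proof takes place on the fibers of $\hat f$, which have complex dimension $p=n+1-r\ge q$ at regular points. Define

$$G=\det(AA^*),\qquad U=\{z\in\mathbb C^{n+1}:G(z)>0\}.$$

The set $U$ is an open cone of full measure. On $U$, put

$$A^\dagger=A^*(AA^*)^{-1},\qquad \Pi=I-A^\dagger A,\qquad u(z)=\Pi(z)z.$$

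Thus $u(z)$ is the orthogonal projection of $z$ on $\ker A(z)$. This kernel equals $\ker\nabla f(z)$, because $\nabla f$ has rank at most $r$.

The next proposition is the heart of the argument. Its part (a) expresses the classical fact that complex submanifolds are minimal. We give a direct proof.

**Proposition 3.1.** *Under (H1), the following statements hold.*

*(a) On $U$, we have $\operatorname{div}(Gu)=2pG$.*

*(b) The set $\Omega$ equals $\{x\in\mathbb S\cap U:u(x)\ne0\}$ and has full measure. On it,*

$$\rho=G\|u\|^2,\qquad v=\frac1d\Big(x-\frac{u}{\|u\|^2}\Big),\qquad 1+d^2\|v\|^2=\frac1{\|u\|^2}. \tag{9}$$

*(c) On $\Omega$, the divergence being taken on the sphere,*

$$\operatorname{div}(-\rho v)=\big(2pd\,\|v\|^2-2r\big)\rho. \tag{10}$$

*Proof.* (a) Write $\partial_j=\partial/\partial z_j$. The real divergence of a field $X=(X_j)$ is $2\operatorname{Re}\sum_j\partial_jX_j$. Since $A^*$ is antiholomorphic, $\partial_jA^*=0$. Therefore

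$$\partial_j\log G=\operatorname{tr}(A^\dagger\partial_jA),\qquad \partial_j\Pi=-A^\dagger(\partial_jA)\Pi.$$

By the symmetry of second derivatives,

$$\sum_j\partial_ju_j=\operatorname{tr}\Pi-\sum_{i,j,l}A^\dagger_{ji}\,(\partial_j\partial_lf_i)\,u_l=p-\sum_lu_l\,\partial_l\log G.$$

Hence $\sum_j\partial_j(Gu_j)=pG$.

(b) Outside $U$, $\rho$ vanishes. For $x\in\mathbb S\cap U$, the formula for the determinant of a rank-one update gives

$$\rho=G\,(1-x^*A^\dagger Ax)=G\|u\|^2.$$

By (a) and homogeneity, $u$ does not vanish identically on $\mathbb S\cap U$. So $\rho$ is a nonzero real analytic function on $\mathbb S$, and $\Omega$ has full measure.

For $x\in\Omega$, let $w=x-u/\|u\|^2$. Since $\langle u,x\rangle=\|u\|^2$, we have $w\perp x$ and $\|w\|^2=\|u\|^{-2}-1$. Euler's identity gives $\nabla f(x)w=d\,f(x)$.

If $\xi\in\ker\nabla f(x)$ and $\xi\perp x$, then $\langle u,\xi\rangle=\langle x,\xi\rangle=0$, so $w\perp\xi$. Thus $w/d$ is the solution of least norm, which proves (9).

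(c) Extend $\rho$ to $U$ by $\tilde\rho=G\|u\|^2/\|z\|^2$. This function is homogeneous of degree $2r(d-1)$, so

$$\operatorname{div}(\tilde\rho z)=\big(2n+2+2r(d-1)\big)\tilde\rho=(2p+2rd)\tilde\rho.$$

The field $X=Gu-\tilde\rho z$ is tangent to every sphere centered at the origin. Its divergence on $\mathbb S$ therefore equals its divergence in $\mathbb C^{n+1}$. By (a) and (9),

$$\operatorname{div}X=2pG-(2p+2rd)\rho=\big(2pd^2\|v\|^2-2rd\big)\rho.$$

Since $X=-d\rho v$ on $\Omega$, this is (10). ∎

*Proof of Theorem 3.1.* We first prove global existence. By Sard's theorem, and because $\hat f$ is a submersion on $U$, $\hat f(z)$ is a regular value for almost every $z$. The fiber $Y$ through such a point is closed in $\mathbb C^{n+1}$ and contained in $U$. The field $u$ is tangent to $Y$ and satisfies $\|u(z)\|\le\|z\|$. Its flow $\psi_\tau$ is therefore defined on $Y$ for all $\tau\ge0$.

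Let $B_R$ be the set of points of $U$ whose forward orbit is defined for all times and stays in the ball of radius $R$. We have $\psi_1(B_R)\subset B_R$. On the other hand, (6) and Proposition 3.1(a) show that $\psi_1$ multiplies the measure $G\,dz$ by $e^{2p}>1$. Since $B_R$ has finite measure, it is a null set.

Almost every point thus lies on a regular fiber and has an unbounded orbit. Both properties are invariant under dilations, so they hold for almost every $x_0\in\mathbb S$.

Along such an orbit, $u$ never vanishes and $\frac{d}{d\tau}\|z\|^2=2\|u\|^2>0$. We may therefore parametrize the orbit by $t\in[0,\infty)$ so that $\|z(t)\|=e^{t/d}$. Then

$$\dot z=\frac{\|z\|^2u(z)}{d\,\|u(z)\|^2},$$

and (9) shows that $x(t)=e^{-t/d}z(t)$ solves (4) in $\Omega$.

We next prove convergence, using two standard facts of real algebraic geometry [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity.

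For $R\ge1$, choose semialgebraically a point $y(R)$ maximizing $\|z-u(z)\|$ on the compact set $Y\cap\{\|z\|=R\}$. For some unit vector $a$ and some $\alpha>0$,

$$y(R)=Ra+O(R^{1-\alpha}),\qquad y'(R)=a+O(R^{-\alpha}).$$

The vector $y'(R)$ is tangent to $Y$. Hence

$$\|y-u(y)\|\le\|y-Ry'\|=O(R^{1-\alpha}).$$

By (9), $d\,\|v(x(t))\|=\|z-u(z)\|/\|u(z)\|=O(e^{-\alpha t/d})$. The trajectory has finite length, and its limit is a zero of $f$ by (4). This proves (i).

For (ii), let $\varphi_t$ be the flow of (4), and put $E(x_0)=\int_0^t\|v(\varphi_\tau x_0)\|^2d\tau$. By (6) and (10),

$$\rho(\varphi_tx_0)\operatorname{Jac}\varphi_t(x_0)=\rho(x_0)\,e^{2pdE(x_0)-2rt}.$$

The map $\varphi_t$ is injective. With $\bar\rho=\int\rho\,d\sigma$, a change of variables gives

$$\int\rho\,e^{2pdE}\,d\sigma\le e^{2rt}\bar\rho.$$

By Markov's inequality, outside a set of measure at most $\delta/2$,

$$\rho(x_0)\,e^{2pdE(x_0)}\le\frac2\delta\,e^{2rt}\bar\rho. \tag{11}$$

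Now $\rho$ is the restriction to $\mathbb S$ of $\det\big(A(\|z\|^2I-zz^*)A^*\big)$, a nonnegative real homogeneous polynomial of degree $2rd$. By Lemma 2.1, outside a set of measure at most $\delta/2$,

$$\rho(x_0)\ge\Big(\frac{\delta}{4C_0rd}\Big)^{2rd}\bar\rho. \tag{12}$$

The number $\bar\rho$ cancels between (11) and (12), and we obtain

$$E(x_0)\le\frac rp\Big(\frac td+\log\frac{4C_0rd}{\delta}+\frac1{2rd}\log\frac2\delta\Big).$$

Since $r\le m$ and $p\ge q$, this proves (7) with $C=4C_0$.

Finally, take $t=\log(1/\varepsilon)$ and $\Lambda=\log(Cmd/\delta)$. By the Cauchy–Schwarz inequality, the length of the arc is at most

$$\sqrt{tE}\le\sqrt{\frac mq\,t(t+2\Lambda)}\le\sqrt{\frac mq}\,(t+\Lambda).$$

This is (8). ∎

When Aubin continuity does hold at all the zeros, the whole trajectory is controlled, and the modulus enters only through its logarithm.

**Corollary 3.1.** *Assume (H1) and $\|f\|_\infty=1$. Let $M>1$ be such that $s(x)\ge1/M$ whenever $\|f(x)\|\le1/M$. Outside a set of starting points of measure at most $\delta$, the total length of the trajectory is at most*

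$$1+\sqrt{m/q}\,\log(CmdM/\delta).$$

*Proof.* Apply (8) with $\varepsilon=1/M$. For $t\ge\log M$, (5) gives $\|\dot x\|\le Me^{-t}$, so the remaining length is at most $1$. ∎

Theorem 3.1 also describes the iteration (3) for large $h$.

**Corollary 3.2.** *Assume (H1) and let $0<\varepsilon,\delta<1$. There is $h_0$, depending on $f,\varepsilon,\delta$, with the following property. For each $h\ge h_0$, outside a set of starting points of measure at most $2\delta$, the sequence (3) is defined up to $K=\lfloor h\log(1/\varepsilon)\rfloor$ and satisfies $\|f(x_K)\|\le2\varepsilon\|f(x_0)\|$, and $\sum_{k<K}\|x_{k+1}-x_k\|$ is at most twice the quantity (8).*

*Proof.* The iteration (3) is Euler's scheme for (4), with step $1/h$. For almost every $x_0$, we have $f(x_0)\ne0$ and the trajectory on $[0,\log(1/\varepsilon)]$ is a compact subset of $\Omega$. The endpoint and the length of the polygon then converge to those of the trajectory as $h\to\infty$. Convergence almost everywhere implies convergence in measure. ∎

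**Remark 3.1.** A very small random displacement of an arbitrary starting point is enough. A cap of radius $\tau\le1$ has measure at least $(\tau/3)^{2n+2}$. For a point chosen uniformly in that cap, (8) therefore holds with probability at least $1-\delta$ once $(2n+2)\log(3/\tau)$ is added to the logarithm.

**Remark 3.2.** For unequal degrees $1\le d_i\le d$, one can use the weighted flow $\dot x=-w$, where $w\perp x$ is the solution of least norm of $\nabla f_i(x)w=d_if_i(x)$. Again $w=x-u/\|u\|^2$. Put $D=d_1+\dots+d_r$. The computation above gives $\operatorname{div}(-\rho w)=(2p\|w\|^2-2D)\rho$, and $\rho$ comes from a polynomial of degree $2D$. For this flow, the same proof bounds the length needed to reduce every $|f_i|$ by a factor $\varepsilon$ by $\sqrt d$ times (8).

As an illustration, we show that the exceptional set in Theorem 3.1 cannot be removed. Let $n=2l$, with variables $z_0,a_1,\dots,a_l,b_1,\dots,b_l$, and consider the $n$ quadrics

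$$a_1b_1-z_0^2,\qquad a_{j+1}z_0-a_j^2,\quad b_{j+1}z_0-b_j^2\quad(1\le j<l),\qquad z_0(a_1+b_1).$$

Let $x(\theta)\in\mathbb S$ be $(n+1)^{-1/2}$ times the point

$$z_0=1,\qquad a_j=e^{i2^{j-1}\theta},\qquad b_j=e^{-i2^{j-1}\theta}.$$

The first $n-1$ quadrics vanish on this curve and have independent gradients there. The last one equals $2\cos\theta/(n+1)$, and $x'(\theta)\perp x(\theta)$. For $0<\theta<\pi/2$, it follows that $x(\theta)\in\Omega$ and $v=-\cot\theta\;x'(\theta)$. The curve is thus a trajectory of (4).

Starting from $\theta=\pi/4$, the residual has not yet been halved at $\theta=\pi/3$. The length already covered is at least

$$\frac{\pi}{12}\,\frac{2^{n/2-1}}{\sqrt{n+1}}.$$

## 4. Stability of the method

Corollary 3.2 gives no value for $h_0$. We now obtain one for randomly perturbed systems, under the following assumption.

**(H2)** We have $1\le m\le n$ and $f=\bar f+g$, where $g$ is a Gaussian system of degree $d\ge1$, and $\bar f$ is a fixed homogeneous system of degree $d$ with $\|\bar f\|_\infty\le R\sqrt n$. The point $x_0$ is uniform on $\mathbb S$ and independent of $g$.

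Multiplying $f$ by a constant does not change (3). A large $R$ therefore represents a small perturbation of an arbitrary system.

**Theorem 4.1.** *Assume (H2), let $0<\delta<1$, and put*

$$Q=\frac{nd}{\delta}\,(2+R)^{n/q}.$$

*For each $h\ge Q^C$ there is an integer $K\le Ch\log Q$ such that the following holds with probability at least $1-\delta$.*

*(i) The sequence (3) is well defined and converges to a solution $x^*$ of (1). For every $k\ge0$,*

$$\|f(x_{k+1})\|\le\Big(1-\frac1{2h}\Big)\|f(x_k)\|,\qquad \|x_k-x^*\|\le Q^C\|f(x_k)\|.$$

*(ii) If $h$ is replaced by $1$ from step $K$ on, the sequence still converges to a solution, and $\|f(x_{K+j})\|\le2^{-2^j}$ for all $j\ge0$.*

*If $\bar f=0$, the same is true for any fixed $x_0\in\mathbb S$.*

With $h=Q^C$, quadratic convergence begins after $Q^{O(1)}$ steps. In particular:

- if $R=0$ and $m\le n-n/\log n$, this number is polynomial in $n$, $d$ and $1/\delta$;
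- if $m\le(1-c)n$ for a fixed $c>0$, it is polynomial in $n$, $d$, $1/\delta$ and $2+R$;
- if $R=0$ and $m=n$, it is $(2^nd/\delta)^{O(1)}$, which is polynomial in $1/\delta$ and the number of coefficients when $d\ge cn$.

The proof does not compare the sequence with an individual trajectory, since Gronwall's inequality would lose an exponential factor. We show instead that each step inherits the volume estimate of the flow. Let $T$ be the map $x_k\mapsto x_{k+1}$, and let $\Omega_\gamma=\{x\in\mathbb S:s(x)\ge\gamma\}$. If $\Omega_\gamma$ is nonempty for some $\gamma>0$, then $r=m$ and $\rho=\det(JJ^*)$.

**Lemma 4.1.** *Let $0<\gamma\le1$ and $L\ge d$. Suppose that $\|\nabla^jf(z)\|\le L$ for $0\le j\le3$ and $\|z\|\le1+1/d$. Then $s$ is $3L$-Lipschitz on $\mathbb S$. If $h\ge(2nL/\gamma)^{C_1}$, the map $T$ is injective on $\Omega_\gamma$, and for $x\in\Omega_\gamma$,*

$$\|Tx-x\|\le\frac{\|f(x)\|}{\gamma h}, \tag{13}$$

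$$\|f(Tx)\|\le\big(1-h^{-1}+h^{-3/2}\big)\|f(x)\|, \tag{14}$$

$$\rho(Tx)\operatorname{Jac}T(x)\ge\exp\big(-2mh^{-1}-h^{-3/2}\big)\rho(x). \tag{15}$$

*Proof.* The matrix $J$ is $3L$-Lipschitz, hence so is $s$. Inequality (13) follows from (5) and $v\perp x$.

Since $\|x-v/h\|\ge1$, normalization does not increase the residual. Whenever $h\ge1$ and $\|v\|/h\le1/d$, Taylor's formula therefore gives

$$\|f(Tx)\|\le\Big(1-\frac1h\Big)\|f(x)\|+\frac{L}{2\gamma^2h^2}\|f(x)\|^2. \tag{16}$$

This implies (14) if $C_1$ is large.

Write $O^*(a)$ for a quantity bounded by $(2nL/\gamma)^c a$, where $c$ is absolute and independent of $C_1$. On $\Omega_{\gamma/2}$ we have $\|(JJ^*)^{-1}\|\le4/\gamma^2$. Differentiating (5) and $\log\det(JJ^*)$ shows that $v$, its derivative, and the first two derivatives of $\log\rho$ are $O^*(1)$ there.

For $0\le\lambda\le1/h$, put

$$T_\lambda x=\frac{x-\lambda v(x)}{(1+\lambda^2\|v(x)\|^2)^{1/2}}.$$

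On $\Omega_{\gamma/2}$, the first two $\lambda$-derivatives of $T_\lambda$ and of its differential are $O^*(1)$. In particular, the differential of $T_\lambda-\mathrm{id}$ is $O^*(1/h)$.

Suppose that $Tx=Tx'$ with $x,x'\in\Omega_\gamma$. By (13), $\|x-x'\|\le2L/(\gamma h)$, so the shortest arc from $x$ to $x'$ lies in $\Omega_{\gamma/2}$. Integrating along it gives $\|x-x'\|\le O^*(1/h)\|x-x'\|$. Hence $x=x'$.

Finally, for $x\in\Omega_\gamma$, the point $T_\lambda x$ stays in $\Omega_{\gamma/2}$. The function

$$\lambda\mapsto\log\big(\rho(T_\lambda x)\operatorname{Jac}T_\lambda(x)\big)$$

has second derivative $O^*(1)$ on $[0,1/h]$. By (10), its derivative at $0$ is

$$\operatorname{div}(-\rho v)/\rho=2qd\|v\|^2-2m\ge-2m.$$

Taylor's formula gives (15), because $O^*(h^{-2})\le h^{-3/2}$ for $C_1$ large. ∎

We also need three estimates for Gaussian matrices. They follow from the standard method of distances between rows, used for instance in [14].

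**Lemma 4.2.** *Let $W$ be an $m\times n$ matrix with independent complex Gaussian entries of variance $1$, and suppose that $\|\mathbb EW\|\le R\sqrt{en}$. Let $s(W)$ be its $m$-th singular value. For $\tau>0$,*

*(a) $\mathbb P\{s(W)<\tau\}\le m(m\tau^2)^q$;*

*(b) $\mathbb E\big[\det(WW^*)\mathbf 1_{\{s(W)<\tau\}}\big]\le m(m\tau^2)^{q+1}\big(3n(1+R)^2\big)^{m-1}$;*

*(c) $\mathbb E\big[\det(WW^*)^{-1/2}\big]\le(30/n)^{m/2}$.*

*Proof.* A Gaussian vector $\xi\in\mathbb C^j$ with identity covariance and any mean has density at most $\pi^{-j}$. Thus

$$\mathbb P\{\|\xi\|\le\tau\}\le\tau^{2j}/j!. \tag{17}$$

Let $\ell_i$ be the distance from the row $W_i$ to the span of the other rows. Given those rows, $\ell_i$ is the norm of such a vector in $\mathbb C^q$. Since $\sum_i\ell_i^{-2}=\operatorname{tr}(WW^*)^{-1}$, the event $s(W)<\tau$ forces $\ell_i^2<m\tau^2$ for some $i$. This proves (a).

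For (b), use in addition Hadamard's inequality $\det(WW^*)\le\ell_i^2\prod_{j\ne i}\|W_j\|^2$, the independence of the rows, and $\mathbb E\|W_j\|^2\le3n(1+R)^2$.

For (c), (17) gives $\mathbb P\{\|\xi\|\le\tau\}\le\min(1,e\tau^2/j)$. By integration, $\mathbb E\|\xi\|^{-1}\le2\sqrt{e/j}$. Now $\det(WW^*)^{1/2}$ is the product of the distances of each row to the span of the preceding ones. Successive conditioning yields

$$\mathbb E\big[\det(WW^*)^{-1/2}\big]\le\prod_{j=q}^n2\sqrt{e/j}\le(4e^2/n)^{m/2},$$

because $\prod_{j=q}^nj\ge(n!)^{m/n}\ge(n/e)^m$. ∎

*Proof of Theorem 4.1.* We begin with a bound on $f$. For fixed $x$, we have $\mathbb Ee^{\|g(x)\|^2/2}=2^m$. Hence

$$\mathbb P\{\|g(x)\|^2\ge2m+2\tau\}\le e^{-\tau}. \tag{18}$$

The sphere has a net of mesh $1/(2e^2d)$ with at most $(31d)^{2n+2}$ points. By Lemma 2.2, $\|g\|_\infty$ is at most twice the maximum of $\|g\|$ on this net. A union bound and Lemma 2.2 show that, with probability at least $1-\delta/5$, $f$ satisfies the hypothesis of Lemma 4.1 with $L=Q^{C_2}$.

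Let $\gamma=Q^{-C_3}$, where $C_3$ will be fixed below, and put

$$K=\big\lceil2h\log(6L^2/\gamma^2)\big\rceil.$$

The constant $C$ is chosen last. We take it so large that every $h\ge Q^C$ satisfies the condition of Lemma 4.1, as well as

$$h\ge4,\qquad h\ge3L^2/\gamma^2,\qquad Kh^{-3/2}\le1/m.$$

Define $a,b>0$ by

$$a^2=2R^2n+4m+4\log(5/\delta),\qquad b=(\delta/5)^2(nd/30)^m.$$

Let $\mathcal A$ be the event that $f$ satisfies the hypothesis of Lemma 4.1 and that

$$\|f(x_0)\|\le a,\qquad \rho(x_0)\ge b,\qquad s(x_0)\ge4\gamma.$$

For fixed $x$, Lemma 2.2 shows that $W=d^{-1/2}\nabla f(x)|_{x^\perp}$ satisfies the hypothesis of Lemma 4.2. It is independent of $f(x)$, and we have $\rho(x)=d^m\det(WW^*)$ and $s(x)\ge s(W)$. By (18) and Lemma 4.2(a),(c), we get $\mathbb P(\mathcal A)\ge1-4\delta/5$ if $C_3$ is large.

We now estimate the probability that a given iterate is nearly singular. For $1\le k\le K$, let $\mathcal D_k$ be the event that $\mathcal A$ holds, that $x_0,\dots,x_{k-1}\in\Omega_\gamma$, and that $s(x_k)<4\gamma$. On $\mathcal D_k$, (14) and (15) give

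$$\|f(x_k)\|\le a\,e^{1/m-k/h},\qquad \rho(x_k)\operatorname{Jac}T^k(x_0)\ge b\,e^{-1-2mk/h}.$$

For fixed $f$, the map $T^k$ is injective on the corresponding set of starting points. Changing variables, and then averaging over $f$, we obtain

$$\mathbb P(\mathcal D_k)\le\frac{e^{1+2mk/h}}{b}\int_{\mathbb S}\mathbb E\Big[\rho(x)\,\mathbf 1_{\{s(x)<4\gamma\}}\,\mathbf 1_{\{\|f(x)\|\le ae^{1/m-k/h}\}}\Big]\,d\sigma(x).$$

In this expectation, $x$ is a fixed point of $\mathbb S$. We may therefore use independence, (17) and Lemma 4.2(b). The factors involving $k$ cancel, and

$$\mathbb P(\mathcal D_k)\le\frac{e^3a^{2m}d^m}{m!\,b}\;m\,(16m\gamma^2)^{q+1}\big(3n(1+R)^2\big)^{m-1}.$$

With $\theta=4(1+R)^2$, we have $a^{2m}/m!\le\theta^me^{a^2/\theta}\le5\theta^me^{2n}/\delta$. Substituting the value of $b$ gives

$$\mathbb P(\mathcal D_k)\le\delta^{-3}(2+R)^{C_4n}(16n\gamma^2)^{q+1}, \tag{19}$$

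where $C_4$ does not depend on $C_3$.

Let $\mathcal B$ be the event that $\mathcal A$ holds and that $s(x_k)<2\gamma$ for some $k\le K$. Up to the first such index, (13) shows that each step changes $s$ by at most $3L^2/(\gamma h)\le\gamma$. Since $s(x_0)\ge4\gamma$, at least $h\gamma^2/(3L^2)$ of the events $\mathcal D_k$ occur on $\mathcal B$. By Markov's inequality and (19),

$$\mathbb P(\mathcal B)\le\frac{3L^2}{h\gamma^2}\sum_{k=1}^K\mathbb P(\mathcal D_k)\le\frac{48nL^2}{\delta^3}\,\frac Kh\,\Big(16n\gamma^2(2+R)^{C_4n/q}\Big)^q.$$

For $C_3$ large, the expression in parentheses is at most $\gamma$. Also $K/h\le3\log(6L^2/\gamma^2)$. Increasing $C_3$ once more, we get $\mathbb P(\mathcal B)\le\delta/5$.

Thus $\mathcal A\setminus\mathcal B$ has probability at least $1-\delta$. On this event, $x_0,\dots,x_K$ lie in $\Omega_{2\gamma}$. Since $h\ge4$, the factor in (14) is at most $1-1/(2h)$, so

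$$\|f(x_K)\|\le Le^{-K/(2h)}\le\frac{\gamma^2}{6L}.$$

As long as the later iterates remain in $\Omega_\gamma$, (13) and (14) bound their total displacement from $x_K$ by

$$\frac{2\|f(x_K)\|}{\gamma}\le\frac{\gamma}{3L}. \tag{20}$$

The function $s$ is $3L$-Lipschitz and $s(x_K)\ge2\gamma$. By induction, all the iterates remain in $\Omega_\gamma$. They converge to a zero $x^*$, and summing (13) gives $\|x_k-x^*\|\le2\|f(x_k)\|/\gamma$. This proves (i).

For (ii), take $h=1$ from step $K$ on, and put $e_j=L\|f(x_{K+j})\|/(2\gamma^2)$, so that $e_0\le1/12$. If $x_{K+j}\in\Omega_\gamma$ and $e_j\le1/12$, then $\|v\|\le\gamma/(6L)\le1/d$, and (16) gives $e_{j+1}\le e_j^2$. The total displacement is again bounded by (20), so the induction continues. The sequence converges, and

$$\|f(x_{K+j})\|\le2\cdot12^{-2^j}\le2^{-2^j}.$$

Finally, suppose that $\bar f=0$. The law of $f$ is unitarily invariant, and (3) commutes with unitary changes of variables. The probability of (i) and (ii) is therefore the same for every starting point, which proves the last assertion. ∎
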